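# Learning Causal Direction from Relational Data When Hidden Traits Cause the Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete algorithms for relational causal discovery take the relationships in a database as given. In practice, relationships form for unrecorded reasons that also affect the attributes under study. We show that causal direction can be learned nonetheless. Let sparse many-to-many relationships be generated from arbitrary hidden traits. Let finite-valued attributes be generated, in an unknown order, by arbitrary noisy mechanisms that read an entity's own trait and the attributes of its neighbors. We prove that one snapshot of a large network determines the outcome of every experiment that alters what related entities see of each other. No faithfulness, time order, proxy condition, or parametric form is assumed. The proof replaces conditional independence with semidefinite constraints on counts of trees. It yields the *relational positivity discovery* (RPD) algorithm, which is sound, complete, and uniformly consistent without an independence oracle. Average effects remain identified against rival models in which observed attributes also cause the relationships.

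## 1 INTRODUCTION

Relational data can reveal causal directions that independent samples cannot. Maier et al. (2013) showed that a single dependency across a relationship can be oriented by asking whether two entities with a common neighbor are dependent. This rule, relational bivariate orientation (RBO), is the core of their RCD algorithm. The guarantees for RCD presuppose faithfulness, causal sufficiency, perfect independence tests, and a relational skeleton that has no causes. Its authors list causes of relationship existence and latent common causes as open directions.

These two difficulties usually occur together. People choose friends, and studios choose actors, on the basis of traits that no database records. Related entities are then dependent whether or not they influence each other. Shalizi and Thomas (2011) argued that such *latent homophily* is confounded with influence even when the time order of the variables is known. In causal discovery the order is unknown as well.

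We solve the discovery problem for sparse networks in which relationships are independent given the traits and each dependency crosses at most one relationship. There are three main results.

1. Two models with the same limiting frequencies of observed neighborhoods agree on every intervention on relationships, even if their causal orders differ (Theorem 2 and Corollary 1). Every effect that such an experiment could detect is therefore identified, together with its direction.
2. An algorithm recovers these effects from one network (Theorems 3 and 4). Its confidence intervals shrink uniformly over the model class. For independent samples with hidden confounding, uniform consistency is impossible even under faithfulness (Robins et al., 2003).
3. A rival model that fits the same data by letting observed attributes cause the relationships must give the same average effects (Theorem 5).

## 2 EXAMPLE

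We borrow the movie domain of Maier et al. (2013), with binary actor popularity and binary movie success. Now suppose that casting depends on hidden talent and hidden budget, which also affect popularity and success. The popularities of co-stars are then typically dependent, with or without conditioning on success, and RBO does not apply.

Something survives. Let $G_y$ be the $2\times2$ matrix whose $(x,x')$ entry is the frequency of actor–movie–actor paths with popularities $x,x'$ and success $y$. If popularity does not cause success, then two co-stars are independent and identically distributed given the movie's budget and success. Hence $G_y$ is a mixture of matrices $ww^{\top}$. It is positive semidefinite however the casting is done.

Suppose instead that popularity causes success, and for the moment let casting be random. Then $G_y(x,x')=w_xw_{x'}P(y\mid x,x')$ for a positive vector $w$, so $G_0+G_1$ has rank one. Positive semidefinite matrices whose sum has rank one are multiples of that sum. Unless $P(y\mid x,x')$ is constant in $(x,x')$, one of the two matrices has a negative eigenvalue.

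Selective casting can mask this eigenvalue. We show that longer paths uncover it. Linear combinations of paths simulate two co-stars who differ in popularity but carry the same information about the budget. Section 4 carries out this idea for any number of attributes.

## 3 BACKGROUND

### 3.1 RELATIONAL DATA AND MODELS

A *schema* has finitely many entity classes, finitely many binary relationship classes, and $p\ge1$ attributes. Each attribute belongs to one entity class and has a finite range. Relationships are many-to-many. They may join two classes, or join a class to itself with or without direction.

We call relationship instances *ties*. A *role* $\rho$ is a relationship class viewed from one end, and $\bar\rho$ is the view from the other end. The *state* of an entity is its vector of attributes, padded with constants to have $p$ coordinates.

**Definition 1 (Model)** A model $M$ consists of a probability space of *traits* for each entity class, a bounded kernel $\kappa_\rho(u,w)=\kappa_{\bar\rho}(w,u)\ge0$ for each role, an order $\pi$ of the attributes, and a mechanism for each attribute. Data are generated as follows.

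1. Each class has $n$ entities, with independent traits.
2. Given the traits, each possible tie is present independently with probability $\min\{1,\kappa_\rho(u,w)/n\}$.
3. The attributes are drawn in the order $\pi$, with independent noise. A mechanism is a conditional distribution given the entity's trait, its earlier attributes, and a multiset that lists, for each of its ties, the role and the earlier attributes of the neighbor.

Only ties and states are observed. We write $\mu$ for the trait distribution of whichever class is meant, and $\lambda_\rho(u)=\int\kappa_\rho(u,w)\,d\mu(w)$. We fix constants $\Lambda\ge1$ and $\varepsilon_0>0$ and require two properties of every model.

- **(A1) Sparsity.** $\sum_\rho\lambda_\rho(u)\le\Lambda$ for every trait $u$.
- **(A2) Noise.** An entity with exactly two ties takes each state with probability at least $\varepsilon_0$, whatever its trait and whatever neighbor states are supplied to its mechanisms.

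Put $\varepsilon=e^{-\Lambda}\varepsilon_0$. Traits may have any dimension and may affect all attributes of their entity. Assumption (A2) prevents an observed attribute from being part of the trait. Section 6 relaxes it.

### 3.2 PATTERNS AND INTERVENTIONS

**Definition 2 (Pattern)** A pattern $\tau$ is a finite tree whose vertices and edges are labeled by entity and relationship classes, consistently with the schema. Each vertex has a state and is marked *open* or *closed*. Along each edge, each endpoint sends the other a *display*, which is any state of the sender's class. An edge is *honest* if both displays equal the states of their senders. A pattern is honest if all its edges are. The number of vertices is $|\tau|$.

A vertex $v$ with trait $u$ defines the following experiment. For each role $\rho$, give $v$ children whose traits form a Poisson process of intensity $\kappa_\rho(u,\cdot)\mu$, and continue recursively. This is the usual local limit of a sparse random graph (Bollobás et al., 2007). Run the mechanisms on this tree, supplying the displays that $v$ receives as additional neighbors of $v$. The state of $v$ depends only on the first $p$ generations.

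The *factor* $\varphi_v(u)$ is the probability that $v$ takes its prescribed state and, if $v$ is closed, has no children. The *value* of a pattern is

$$Z_M(\tau)=\int\prod_{vw\in\tau}\kappa(u_v,u_w)\prod_{v\in\tau}\varphi_v(u_v)\,d\mu(u_v).$$

This is the limiting number of copies of the tree, divided by $n$, that would take the prescribed states if their ties carried the prescribed displays. For example, take a successful movie that receives the display "popular" from an actor, and sum over the actor's state. The result counts the castings in which the movie would succeed if that actor were seen as popular.

Values of honest patterns are limits of observed frequencies (Lemma 4). Two models are *equivalent* if they agree on all honest patterns. The remaining values describe interventions.

We extend $Z_M$ linearly to formal combinations of patterns. A vertex that *carries* a set of states stands for the sum over that set, with all displays held fixed. The *$\pi$-prefix* $s^{\le t}$ is the set of states that agree with $s$ on the first $t$ attributes of $\pi$. Two facts follow from the definitions.

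- **(F1)** The factors of an open vertex sum to one over its states. If the vertex has two edges, each factor is at least $\varepsilon$.
- **(F2)** If $M$ has order $\pi$, the factor of a vertex carrying a $\pi$-prefix of length $t$ does not depend on coordinates $t,\dots,p$ of the displays it receives.

A *branch* $H$ is a rooted pattern with one extra, dangling edge at its root. Its other edges are *internal*. Its *message* $m_H(u)$ is the integral above, with the trait at the missing end fixed to $u$. Thus $0\le m_H\le\Lambda^{|H|}$. We write $H^d$ for $H$ altered to send $d$ along the dangling edge, which does not change the message. Attaching two branches to a vertex $v$ gives a pattern $[H,v,H']$ with

$$Z_M([H,v,H'])=\int\varphi_v\,m_H\,m_{H'}\,d\mu. \tag{1}$$

**Lemma 1** *Let $M$ have order $\pi$. Consider a pattern or branch in which each vertex $v$ carries a $\pi$-prefix of length $\ell_v$, and let $F$ be a set of internal edges. Suppose that whenever $v$ receives a display from $w$ along $F$, we have $\ell_w\ge\ell_v-1$ and the display agrees with the prefix of $w$ in its first $\ell_v-1$ coordinates. Then the value, or message, is unchanged if the edges of $F$ transmit the actual attributes instead of displays. It is also unchanged if the prefixes are expanded into states and $F$ is made honest in every term.*

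**Proof.** Fix the traits, the Poisson trees, and the noise. Compare the run that uses displays on $F$ with the run that transmits actual attributes. Suppose that every vertex takes its prefix in one of the two runs.

We show by induction on $t$ that the runs agree on coordinate $t$ at every $v$ with $\ell_v\ge t$, and throughout the Poisson tree of such a $v$. The only inputs in question are coordinates below $t$ of a neighbor $w$ along $F$. Since $\ell_w\ge t-1$, they agree in the two runs. They therefore match the prefix of $w$, and hence the display.

So the event that all prefixes are taken is the same in both runs. For the last statement, split this event according to the full states, and apply the same argument to each term with all $\ell_v=p$. ∎

The same induction covers an intervention that fixes some attributes along some ties and lets the others pass. Each of its outcomes is described by a pattern. It thus suffices to identify $Z_M$.

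## 4 EDGE ORIENTATION

We orient dependencies by asking which assignments of values to patterns are compatible with the data and with some order. This section gives four rules for such an assignment $z$ and proves that they are sound and jointly complete.

### 4.1 THE POSITIVITY RULE

The first rule generalizes the matrices of Section 2 and takes the place of RBO.

**Definition 3 (Positivity)** Let $v$ be an open vertex carrying a set of states, $\rho$ a role, and $d$ a display. Rule **(P)** requires the matrix $z([H,v,H'])$ to be positive semidefinite, where $H$ and $H'$ range over the branches that attach by role $\rho$ and send $d$.

### 4.2 ORDER AND EXTRAPOLATION RULES

A *block* for an edge $ij$ is a pair of open vertices: $x$ of the class of $j$, and $y$ of the class of $i$. Each carries a nonempty set of states and receives one fixed display along both of its edges. Let $\tau[k]$ be the result of replacing $ij$ by the path

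$$i-x-y-x-y-\cdots-x-y-j$$

with $k$ copies of the block. The path crosses the relationship of $ij$ alternately forward and backward. The displays received by $i$ and $j$ are unchanged.

Define a polynomial $q_L$ of degree $L\ge1$, with $q_L(0)=1$, and coefficients $c_{L,k}$ by

$$q_L(\Lambda^2\sin^2\alpha)=\frac{\sin((2L+1)\alpha)}{(2L+1)\sin\alpha},\qquad 1-q_L(\xi)=\sum_{k=1}^Lc_{L,k}\,\xi^k .$$

The remaining rules are:

- **(B)** $0\le z(\tau)\le\Lambda^{|\tau|}$.
- **(O)** At a vertex carrying a $\pi$-prefix of length $t$, changing coordinates $t,\dots,p$ of a received display leaves $z$ unchanged.
- **(E)** For every edge, block, and $L$, we have $\big|z(\tau)-\sum_{k=1}^Lc_{L,k}\,z(\tau[k])\big|\le\Lambda^{|\tau|}/(\varepsilon L)$.

**Definition 4 (Table)** A *$\pi$-table of size $N$* is a function on isomorphism classes of patterns with at most $N$ vertices. It satisfies every instance of (B), (O), and (E) that involves only such patterns, and it satisfies (P) for branches with fewer than $N/2$ vertices.

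A table need not come from a model. Only rule (O) refers to the order.

### 4.3 PROOF OF SOUNDNESS

The rules are *sound* if they never exclude the true values.

**Lemma 2** *In every model, $Z_M$ satisfies (E). If a block is inserted in any edge of a branch $H$, including the dangling edge, then*

$$\Big\|m_H-\sum_{k=1}^Lc_{L,k}\,m_{H[k]}\Big\|_2\le\frac{\Lambda^{|H|}}{\varepsilon L}.$$

**Proof.** Let $T$ be the integral operator, between $L^2$ spaces of traits, whose kernel belongs to the edge. By (A1) and the Schur test, $\|T\|\le\Lambda$. Let $D_x$ and $D_y$ be multiplication by the factors of the block. By (F1), these factors lie in $[\varepsilon,1]$. Inserting $k$ blocks replaces $T$ by $S^kT$, where $S=TD_xT^*D_y$.

Put $A=D_y^{1/2}TD_x^{1/2}$. Then $S=D_y^{-1/2}AA^*D_y^{1/2}$, so

$$T-\sum_kc_{L,k}S^kT=q_L(S)\,T=D_y^{-1/2}\,q_L(AA^*)A\,D_x^{-1/2}.$$

Since $\|A\|\le\Lambda$, the spectral theorem gives

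$$\|q_L(AA^*)A\|\le\sup_{0\le\sigma\le\Lambda}\sigma\,|q_L(\sigma^2)|\le\frac{\Lambda}{2L+1}.$$

The error operator therefore has norm at most $\Lambda/(\varepsilon L)$. Each other edge multiplies the error by at most $\Lambda$, through either an operator norm or the uniform bound on a message. All vertex factors are at most one. ∎

**Theorem 1** *If $M$ has order $\pi$, then $Z_M$ is a $\pi$-table of every size.*

**Proof.** Rule (B) follows from (A1), rule (O) from (F2), and rule (E) from Lemma 2. In rule (P), the factor $\varphi_v\ge0$ is the same for every entry, so (1) is a Gram matrix. ∎

### 4.4 PROOF OF COMPLETENESS

The rules are *complete* if every table that fits the honest patterns is correct on all patterns, whichever order it uses. We first show that honest branches can imitate any message.

**Lemma 3** *Fix an order $\pi'$, a branch $H$, displays $d$ and $e$ for its dangling edge, and $\delta>0$. There is a finite linear combination $K$ of branches such that $\|m_K-m_H\|_2\le\delta$ in every model with order $\pi'$. In each term of $K$, all internal edges are honest, and the root has state $d$, sends $d$, and receives $e$.*

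**Proof.** Consider an edge $ij$ of $H$, where $i$ has state $s$ and receives $b$, and $j$ has state $r$ and receives $a$. For the dangling edge, let $i$ be the missing end and take $s=e$ and $b=d$. Going from $i$ to $j$, insert $2p$ runs of blocks as follows, with prefixes taken in the order $\pi'$.

| Runs | $x$ carries | $x$ receives | $y$ carries | $y$ receives |
|---|---|---|---|---|
| first, $\ell=p,\dots,1$ | $b^{\le\ell}$ | $s$ | $s^{\le\ell}$ | $b$ |
| then, $\ell=1,\dots,p$ | $r^{\le\ell}$ | $a$ | $a^{\le\ell}$ | $r$ |

Each run is inserted by applying Lemma 2 to every term of the current finite combination. Do this for all edges of $H$. Choosing each $L$ sufficiently large, after the preceding choices, keeps the total error below $\delta$. These choices do not depend on the model.

Every run is nonempty because the sums in Lemma 2 begin at $k=1$. Prefix lengths therefore change by at most one along each internal edge. Every display on such an edge agrees with the prefix of its sender, except where the two rows of the table meet. There both lengths are one, and Lemma 1 imposes no condition on the displays. Lemma 1 now makes all internal edges honest without changing the message. ∎

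The combination $K$ depends on the true order, which the learner does not know. The next proof uses only its existence.

**Theorem 2** *Let $M_n$ be models with order $\pi'$, and let $z_n$ be $\pi$-tables whose sizes tend to infinity. The two orders may differ. If $z_n(\tau)-Z_{M_n}(\tau)\to0$ for every honest pattern $\tau$, then the same holds for every pattern.*

**Proof.** Write $Z_n=Z_{M_n}$. Call a pattern, or a combination of patterns, *settled* if $z_n-Z_n$ tends to zero on it. Coordinates and prefixes now refer to $\pi$. An edge is *$t$-honest* if both of its displays agree with the states of their senders in the first $t$ coordinates. A pattern is $t$-honest if all its edges are.

All $p$-honest patterns are settled, and every pattern is $0$-honest. We assume that all $t$-honest patterns are settled, where $t\ge1$, and deduce the same for $t-1$. For a prefix $c$ of length $t$, let $v_c$ be an open vertex carrying $c$.

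*Claim 1:* Let the displays $d,\tilde d,d'$ agree in their first $t-1$ coordinates, and let $H,H'$ be any branches that attach by the same role. Then, for every $c$,

$$Z_n\big([H^d-H^{\tilde d},\,v_c,\,H'^{\,d'}]\big)\to0 .$$

*Proof.* Fix $\delta,\delta'\in(0,1]$, and for each $c$ fix a state $\hat c\in c$. Apply Lemma 3, with the true order $\pi'$, to obtain three combinations whose roots receive $\hat c$:

- $K_c$ and $\tilde K_c$ have root states $d$ and $\tilde d$, and their messages are within $\delta$ of $m_H$;
- $K'_c$ has root state $d'$, and its message is within $\delta'$ of $m_{H'}$.

Put $J_c=K_c-\tilde K_c$. The combinations $[J_c,v_c,J_c]$ and $[J_c,v_c,K'_c]$ do not depend on $n$ and consist of $t$-honest patterns, so they are settled. Below, $C$ and the implied constants depend only on $H$, $H'$, $\Lambda$, and the schema.

Let $\varphi_c(\cdot,\cdot)$ be the factor of $v_c$ in $M_n$, as a function of the two displays it receives. By (1),

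$$Z_n([J_c,v_c,J_c])=\int m_H^2\,\big(\varphi_c(d,d)-2\varphi_c(d,\tilde d)+\varphi_c(\tilde d,\tilde d)\big)\,d\mu+O(\delta).$$

By (F1), the expression in parentheses sums to $1-2+1=0$ over $c$. Hence

$$\limsup_n\sum_cz_n([J_c,v_c,J_c])\le C\delta .$$

By (O), replacing every display received by $v_c$ with $d$ does not change $z_n$. Rule (P) therefore applies to $J_c$ and $K'_c$. Each term of the last sum is nonnegative, so each has limit superior at most $C\delta$. Rule (P) also gives the Cauchy–Schwarz inequality

$$z_n([J_c,v_c,K'_c])^2\le z_n([J_c,v_c,J_c])\;z_n([K'_c,v_c,K'_c]).$$

By (B), the last factor is at most a constant $C_{\delta'}$ that does not depend on $\delta$ or $n$. Since $[J_c,v_c,K'_c]$ is settled,

$$\limsup_n|Z_n([J_c,v_c,K'_c])|\le(C\delta\,C_{\delta'})^{1/2}.$$

By (1), the quantity in the claim differs from $Z_n([J_c,v_c,K'_c])$ by $O(\delta+\delta')$. Let $\delta\to0$ and then $\delta'\to0$. □

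*Claim 2:* Every $(t-1)$-honest pattern $\tau$ is settled.

*Proof.* We use induction on the number of edges that are not $t$-honest. If there are none, $\tau$ is settled by assumption. Otherwise let $ij$ be such an edge, where $i$ has state $s$ and receives $b$, and $j$ has state $r$ and receives $a$. Then $a$ agrees with $s$, and $b$ with $r$, in the first $t-1$ coordinates.

Take the block in which $x$ carries $b^{\le t}$ and receives $a$, while $y$ carries $a^{\le t}$ and receives $b$. For $k\ge1$, obtain $\tau'[k]$ from $\tau[k]$ by letting the first $x$ receive $s$ from $i$, and the last $y$ receive $r$ from $j$. Every edge of the inserted path is now $t$-honest. By induction, $\tau'[k]$ is settled.

Rule (O) gives $z_n(\tau'[k])=z_n(\tau[k])$. Claim 1, applied at the first $x$ and then at the last $y$, gives $Z_n(\tau'[k])-Z_n(\tau[k])\to0$. Thus $\tau[k]$ is settled for every $k\ge1$. Both $z_n$ and $Z_n$ satisfy (E), so

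$$\limsup_n|z_n(\tau)-Z_n(\tau)|\le\frac{2\Lambda^{|\tau|}}{\varepsilon L}$$

for every $L$. □

Descending from $t=p$ to $t=1$ proves the theorem. ∎

**Corollary 1** *Equivalent models have the same value on every pattern.*

**Proof.** Apply Theorems 1 and 2 to constant sequences. ∎

## 5 THE RPD ALGORITHM

We first say what the algorithm reports and how this relates to model structure.

**Definition 5 (Effect)** Let $X$ be an attribute, $\rho$ a role, and $\mathbf Y$ a set of attributes. Let a vertex $i$ of $\tau$ carry the set of all states with given values of $\mathbf Y$. Let $\tau'$ differ from $\tau$ only in the $X$ coordinate of one display that $i$ receives along role $\rho$. Then $\tau-\tau'$ is a *contrast* for $(X,\rho,\mathbf Y)$. If some such contrast has nonzero value, *$X$ affects $\mathbf Y$ along $\rho$*. If this holds when $\mathbf Y$ contains all attributes of the receiving class, *$X$ is transmitted along $\rho$*.

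This definition includes effects that vanish on average but appear in some observable context.

**Theorem 3** *If $X$ affects $\mathbf Y$ along $\rho$ in $M$, then every equivalent model has a directed chain of dependencies from $X$ to a member of $\mathbf Y$ whose first link crosses $\rho$. Conversely, some equivalent model reads an attribute along a role only if that attribute is transmitted along that role in $M$.*

**Proof.** In a model with no such chain, altering the display leaves $\mathbf Y$ unchanged, so every contrast for $(X,\rho,\mathbf Y)$ vanishes. The first statement follows from Corollary 1.

Suppose that $X$ is not transmitted along $\rho$. Let $M^\circ$ be $M$ with every mechanism altered to substitute a fixed value $x_0$ for each $X$ that it reads along $\rho$. Assumptions (A1) and (A2) are preserved. We show that $Z_{M^\circ}=Z_M$.

Given $\tau$, condition on the shapes of its Poisson trees to depth $p$. The attributes at depth $p$ cannot reach $\tau$, so those vertices may be left unconstrained and made to send fixed displays. Sum over the states of the other new vertices and apply Lemma 1. This writes the value of $\tau$ as a nonnegative countable combination of values of larger patterns $\tau^+$. The coefficients are reciprocals of symmetry counts and do not depend on the model.

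Every vertex of $\tau^+$ is closed or has factor one. Hence $Z_{M^\circ}(\tau^+)$ is the value in $M$ of $\tau^+$ with $x_0$ substituted in every display received along $\rho$. Undoing these substitutions one at a time changes nothing, because $X$ is not transmitted. So $Z_{M^\circ}=Z_M$. Repeat for every pair that is not transmitted. ∎

The transmitted pairs are thus exactly those that are read in every equivalent model. No further pair follows from the frequencies of finite neighborhoods. When each entity class has one attribute, as in Section 2, the transmitted pairs form the unique minimal structure, with every dependency oriented.

For an honest pattern $\tau$, a *copy* is an injective map into the data that preserves classes, ties, and states, and sends closed vertices to entities with no further ties. Let $\hat Z(\tau)$ be the number of copies divided by $n$.

**ALGORITHM 1:** RPD(*schema*, *data*, $\Lambda$, $\varepsilon$)

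*Phase I*

1. Set $N\leftarrow\lfloor\sqrt{\log n}\rfloor$.
2. Compute $\hat Z(\tau)$ for every honest $\tau$ with $|\tau|\le N$.

*Phase II*

3. For each order $\pi$, let $\mathcal F_\pi$ be the set of $\pi$-tables of size $N$ that are within $n^{-1/8}$ of $\hat Z$ on all honest patterns.
4. Set $\mathcal F\leftarrow\bigcup_\pi\mathcal F_\pi$. If $\mathcal F$ is empty, report that no model fits and stop.
5. For each pattern or contrast $\theta$ with at most $N$ vertices, set $I(\theta)\leftarrow[\min_{z\in\mathcal F}z(\theta),\ \max_{z\in\mathcal F}z(\theta)]$.
6. Return these intervals, and every triple $(X,\rho,\mathbf Y)$ that has a contrast $\theta$ with $0\notin I(\theta)$.

For a fixed schema there are $n^{o(1)}$ patterns with at most $N$ vertices. Phase I enumerates $n^{1+o(1)}$ trees in expectation. Phase II solves $n^{o(1)}$ semidefinite programs, each of size $n^{o(1)}$.

**Lemma 4** *Suppose that all kernels are at most $\sqrt n$. If $\tau$ is honest and has $k\le N$ vertices, then*

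$$\mathbb E\big(\hat Z(\tau)-Z_M(\tau)\big)^2\le Ck^2(\Lambda+k)^{2k}n^{-1/2},$$

*where $C$ depends only on the schema and $\Lambda$.*

**Proof.** Choose entities for one copy or for two disjoint copies. Condition on their traits and on the presence of the required ties, and explore all further ties to depth $p$. Consider an outcome that is a forest with $m$ entities in all. Its density is the density under the Poisson trees of Section 3.2 times three corrections.

- Sampling entities without replacement contributes at least $1-m^2/n$.
- The absence of other ties among the $m$ entities contributes at least $1-Cm^2/\sqrt n$.
- The absence of ties to the remaining entities replaces each of finitely many terms $e^{-h}$, where $h\le m\Lambda$, by at least $(1-h/n)_+^n\ge e^{-h}(1-h^2/n)$.

The density ratio is thus at least $1-Cm^2/\sqrt n$. Under the Poisson law $\mathbb Em^2\le Ck^2$, so the two explorations are within $Ck^2/\sqrt n$ in total variation.

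Now integrate over the chosen traits and use Lemma 1. We obtain $\mathbb E\hat Z=Z_M+O(k^2\Lambda^kn^{-1/2})$. Likewise, disjoint pairs of copies contribute $Z_M^2+O(k^2\Lambda^{2k}n^{-1/2})$ to $\mathbb E\hat Z^2$.

For overlapping pairs, ignore states and closedness. The first copy has total weight at most $n\Lambda^k$. Choose a shared entity in at most $k^2$ ways and place the second copy outward from it. Each vertex goes to a new entity, with weight at most $\Lambda$, or to one of the $k$ entities of the first copy. These pairs contribute at most $k^2\Lambda^k(\Lambda+k)^k/n$. ∎

**Theorem 4** *Let the data come from a model whose kernels are at most $\sqrt n$. The model may change with $n$. With probability at least $1-n^{-1/4+o(1)}$, uniformly over such models, both of the following hold.*

*(a) Every interval contains the true value, and every reported triple is a true effect.*

*(b) Each $I(\theta)$ has length at most $w_n(\theta)$, where $w_n(\theta)$ does not depend on the model and tends to zero for each $\theta$.*

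*For a fixed model, RPD returns exactly the true triples with probability tending to one.*

**Proof.** By Lemma 4, Markov's inequality, and a union bound, with the stated probability $|\hat Z-Z_M|\le n^{-1/8}$ on all honest patterns with at most $N$ vertices. On this event $Z_M\in\mathcal F$ by Theorem 1, which proves (a).

On the same event, every $z\in\mathcal F$ is within $2n^{-1/8}$ of $Z_M$ on these patterns. Let $w_n(\theta)$ be twice the supremum of $|z(\theta)-Z_M(\theta)|$ over all models and all tables of size $N$ that are this close. Suppose that $w_n(\theta)$ does not tend to zero. There are finitely many orders, so some subsequence of models and tables has fixed orders and a gap bounded away from zero. This contradicts Theorem 2 and proves (b).

Finally, there are finitely many triples, and each true triple has a contrast with nonzero value. By (a) and (b), its interval eventually excludes zero. ∎

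## 6 SCOPE OF THE ASSUMPTIONS

### 6.1 OBSERVED CAUSES OF RELATIONSHIPS

A skeptic may reply that popularity itself drives casting. A *selection model* is defined like a model, except that some set $W$ of attributes comes first in the order and is a function of the trait. Assumption (A2) is required only for states consistent with $W(u)$. Since traits are arbitrary, this lets $W$ cause ties jointly with any hidden variables.

A *star* is a pattern with one central vertex, open or closed, whose neighbors are open leaves carrying all states. Values of stars give the average response of an entity to any displays from its neighbors.

**Theorem 5** *If a selection model $M$ is equivalent to a model $M'$, then $M$ and $M'$ agree on every star.*

**Proof.** Treat $W$ as a single first coordinate in the order of $M$, and follow the proof of Theorem 2 with $z_n=Z_M$ and $M_n=M'$. Rules (B), (O), and (P) hold for $Z_M$ as before.

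Rule (E) is needed only for the block in Claim 2. For $t\ge2$, the factors of $i$ and $y$ vanish outside one level set of $W$, and those of $j$ and $x$ vanish outside another. On these sets the factors of the block are at least $\varepsilon$. Lemma 2 therefore applies to the restriction of $T$ to these sets. It follows that the two models agree on all $1$-honest patterns, and that Claim 1 holds in $M'$ for $t=1$.

Let the center of a star have state $s$, with $W$ part $s_W$. Let it receive $d$ from a leaf along role $\rho$. The message of the leaf is $\lambda_\rho$. Lemma 3 gives a combination $K$, with root state $d$ and receiving $s$, whose message in $M'$ is within $\delta$ of $\lambda_\rho$.

Let $H$ be the sum, over all states $e$, of the open one-vertex branch that has state $e$, sends $e$, and receives $s$. In either model its message is $\lambda_\rho$. Let $v$ be an open vertex carrying $s^{\le1}$. The combination $\theta=[K-H,v,K-H]$ is $1$-honest, so

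$$\int_{\{W=s_W\}}(m_K-\lambda_\rho)^2\,d\mu=Z_M(\theta)=Z_{M'}(\theta)\le\delta^2,$$

where the integral is computed in $M$. For the inequality, use Claim 1 to make all displays received by $v$ equal, and then apply (1).

In $M$, the factor of the center vanishes outside $\{W=s_W\}$. Replacing the leaf by $K$ therefore changes the value of the star by $O(\delta)$ in both models. Replace the leaves in turn, choosing each $\delta$ after the preceding combinations are fixed. The result is an honest combination that approximates the star arbitrarily well in both models. ∎

So if the truth is a selection model and any model of Section 3 fits it, that model has the correct average effects.

### 6.2 LIMITS OF IDENTIFICATION

When no such model fits, direction can be lost. Give actors and movies uniform traits in $\{\pm1\}$, with $\kappa(u,w)=1+uw/2$. In the first selection model, popularity and success equal the traits, and there is no dependency.

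In the second, success $y$ is instead drawn with probability proportional to $\prod_a(1+x_ay/2)$, where $x_a$ ranges over the popularities of the cast. In the Poisson tree, this is the conditional law of the movie's trait given the shape and all other traits. The two models are therefore equivalent, yet popularity affects success in the second. By symmetry, a third equivalent model has the opposite direction.

The restriction to dependencies across one tie cannot simply be dropped either. If mechanisms can count the ties of neighbors, then an actor and a movie can recognize that they form an isolated pair. Let all attributes be fair coins, except that in such pairs one is a noisy copy of the other. Both directions of copying give the same data. The same example applies to one-to-one relationships.

## 7 RELATED WORK

This work draws on three lines of research. The first is relational causal discovery. The idea of orienting a dependency by following a relationship forward and back is due to Maier et al. (2013), and Arbour et al. (2016) developed a related test of direction. The earlier RPC algorithm reasons about relationship existence but is not complete (Maier et al., 2010). Lee and Honavar (2015) showed that the lifted representation behind RCD is incomplete for relational $d$-separation, and later gave a complete algorithm under path semantics (Lee and Honavar, 2016). The closest discovery method is RelFCI (Negro et al., 2025), which admits latent attributes but assumes faithfulness and takes the skeleton as given. Ejaz and Bareinboim (2026) study identification from a given relational diagram. The constraint-based methods allow longer relational paths than we do and do not require a random model of the skeleton. We know of no earlier result that orients dependencies nonparametrically when hidden variables cause the skeleton.

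The second line concerns peer effects under latent homophily, where cause and outcome are designated in advance. The negative argument of Shalizi and Thomas (2011) examines the causal graph of a few individuals. Our results use what that graph omits: the same kernel and mechanisms recur along arbitrarily long paths. McFowland and Shalizi (2023) and Cristali and Veitch (2022) adjust for traits or embeddings estimated from the network. Bramoullé et al. (2009) use neighbors of neighbors as instruments in linear models. Egami and Tchetgen Tchetgen (2021) use negative controls, assuming a bridge function and a completeness condition, and Clark (2026) gives sensitivity bounds. Lemma 3 is a tool in the spirit of these instrument and negative-control constructions. The step from a known order to an unknown one is Theorem 2.

The third line supplies techniques. Our interventions are a form of the edge interventions of Shpitser and Tchetgen Tchetgen (2016). Rule (P) is a version of reflection positivity for homomorphism counts (Freedman et al., 2007). The polynomial $q_L$ is a classical Chebyshev filter for ill-posed equations (Engl et al., 1996, Chapter 6). Ver Steeg and Galstyan (2011, 2013) used convex relaxations to test homophily-only explanations of time series.

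## 8 CONCLUSIONS

In sparse many-to-many domains with noisy attributes, hidden causes of relationships do not prevent causal discovery across those relationships. One observed network determines every intervention on ties, whatever the causal order and without faithfulness. RPD recovers the resulting dependencies and their directions from counts alone.

Several questions remain. We prove uniform consistency but no rate, and the tree size in RPD grows too slowly for us to claim that it is practical. We make no claim about dependencies within one entity, which its trait confounds. The most useful extensions would be to networks with many short cycles, to attributes on relationships, and to longer relational paths under conditions that exclude the example of Section 6.2.
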